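\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{{\rm E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\HH}{\mathbb H}
\newcommand{\FF}{\mathbb F}
\newcommand{\bx}{\mathbf X}
\newcommand{\cF}{\mathcal F}
\newcommand{\cD}{\mathcal D}
\allowdisplaybreaks

\begin{document}

\title{Inverse spectral theorems for Wigner beta ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Limit theorems for Wigner ensembles lead from the entries to the spectrum. This paper goes in the opposite direction, for Hermitian matrices with independent real, complex or quaternion entries that have one law above the diagonal and one law on it. We first show, without moment assumptions, that if the eigenvalues follow the Gaussian $\beta$ ensemble for a single size $n\ge4$, then $\beta\in\{1,2,4\}$ and the matrix is the GOE, GUE or GSE, up to an automorphism of the quaternions. Both conclusions fail for $n=3$. We then consider centered entries with finite variance on the diagonal and finite fourth moment off it. We prove a central limit theorem for analytic linear spectral statistics with no isotropy assumption, and show that the limiting variances determine the $4\times4$ covariance of an entry up to automorphisms and anti-automorphisms.
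\end{abstract}

\maketitle

\section{Introduction}

Two families of random matrix models grow out of the Gaussian orthogonal, unitary and symplectic ensembles (GOE, GUE and GSE) of Dyson's threefold way \cite{D62,Mehta}. Keeping the eigenvalue density and allowing any exponent $\beta>0$ gives the Gaussian $\beta$ ensembles, which Dumitriu and Edelman \cite{DE} realized by tridiagonal matrices. Keeping the independence of the entries and allowing non-Gaussian laws gives the Wigner $\beta$ ensembles, $\beta=1,2,4$. A central limit theorem (CLT) for their linear spectral statistics was proved by Bai and Yao \cite{BY} for $\beta=1,2$ and by Yin \cite{Yin} for $\beta=4$, assuming that the $\beta$ real components of an entry are uncorrelated and have equal variances. For complex entries this assumption was removed by Bao and Xie \cite{BX}; see \cite{He,EL} for mesoscopic results on mixed and correlated ensembles.

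Yin wrote the three limits as one formula, which makes sense for every $\beta>0$. Since a quaternion entry can be deformed continuously into a complex or a real one, it is natural to ask whether other values of $\beta$ occur, and more generally what the spectrum says about the entries. The closest classical result is the theorem of Porter and Rosenzweig \cite{PR} (see also \cite{Mehta,Bonnin}): independent entries and invariance under conjugation force a Gaussian law. That theorem prescribes the distribution of the eigenvectors. Here only the eigenvalues are prescribed.

We give two answers for identically distributed entries, both of which appear to be new. First, in every size $n\ge4$ the two families above meet only in the GOE, GUE and GSE, whereas for $n=3$ they have a continuum of other members in common (Theorem \ref{th1}). The threshold is the one in the classification of Euclidean Jordan algebras \cite{JNW}, whose exceptional member gives a $3\times3$ octonion model with $\beta=8$ \cite{For}. In our setting no algebraic structure is assumed of the support of the entries, and it emerges from the equality case of a Cauchy--Schwarz inequality. Second, for centered quaternion entries with four moments and arbitrary covariance, Yin's formula survives with a separate value of $\beta$ for each Chebyshev polynomial (Theorem \ref{th2}). These values determine the covariance up to its obvious symmetries (Theorem \ref{th3}).

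The proofs expand the characteristic polynomial in Hermite polynomials, and several of the tools are borrowed. The link with matchings is due to Godsil and Gutman \cite{GG}. Formula \eqref{var} is a quaternion version of the generating functions of G\"otze and K\"osters \cite{GK,Ko}. The proof of the CLT follows the strategy of Bordenave, Chafa\"i and Garc\'ia-Zelada \cite{BCG}, with orthogonal decompositions as in \cite{Janson}. The use of quadrilaterals to force uniformity is familiar from quasi-random graphs \cite{CGW}.

\section{Definitions And Main Results}

Write a quaternion as $q=q_0+\vec q$, where $q_0=\Re q$ and $\vec q=(q_1,q_2,q_3)\in\mathbb R^3$. We identify $\HH$ with $\mathbb R^4$ by means of $\langle p,q\rangle=\Re(p\bar q)$. The subalgebras of $\HH$ are $\mathbb R$, $\HH$, and the images of $\mathbb C$ under the automorphisms $q\mapsto uq\bar u$, $|u|=1$. The automorphisms and anti-automorphisms together are the orthogonal maps that fix $1$. We put $(n)_k=n(n-1)\cdots(n-k+1)$, and $[t^k]$ extracts the coefficient of $t^k$.

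\begin{definition}
Let $\mu$ and $\delta$ be probability laws on $\HH$ and $\mathbb R$. A \emph{Wigner matrix of type $(\mu,\delta)$} is an $n\times n$ matrix $\bx=(x_{jk})$ with $x_{kj}=\bar x_{jk}$, such that the $x_{jk}$, $j\le k$, are independent, with law $\mu$ for $j<k$ and law $\delta$ for $j=k$.
\end{definition}

The $2n\times2n$ complex form of $\bx$ has its eigenvalues in equal pairs. We denote by $\lambda_1\le\dots\le\lambda_n$ one member of each pair. For real or complex entries these are the usual eigenvalues. Their law is unchanged if an automorphism is applied to $\mu$. It is also unchanged by $q\mapsto\bar q$, which amounts to reversing the order of the indices. So $\mu$ can at best be recovered up to automorphisms and anti-automorphisms.

The Gaussian $\beta$ ensemble (G$\beta$E) is the law with density proportional to
\[
\prod_{j<k}|\lambda_j-\lambda_k|^\beta\exp\Big(-\frac\beta4\sum_j\lambda_j^2\Big).
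\]

\begin{thm}\label{th1}
\begin{itemize}
\item[(a)] Let $n\ge4$ and $\beta>0$. The eigenvalues of an $n\times n$ Wigner matrix of type $(\mu,\delta)$ follow the G$\beta$E if and only if $\beta\in\{1,2,4\}$, $\delta=N(0,2/\beta)$, and $\mu$ is the Gaussian law $N(0,\beta^{-1}I)$ on a $\beta$-dimensional subalgebra of $\HH$.
\item[(b)] Let $n=3$. For every $1<\beta<2$ there is a Wigner matrix with complex entries whose eigenvalues follow the G$\beta$E. For $\beta=2$ and $\beta=4$ there is a Wigner matrix with non-Gaussian $\mu$ whose eigenvalues follow the G$\beta$E.
\end{itemize}
\end{thm}

Identical distribution cannot be dropped from (a), as the tridiagonal model shows. We now turn to the fluctuations.

\begin{definition}
A type $(\mu,\delta)$ is \emph{standard} if $\delta$ has mean $0$ and variance $\sigma^2<\infty$, and $x\sim\mu$ satisfies $\E x=0$, $\E|x|^2=1$ and $\E|x|^4=M<\infty$.
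\end{definition}

For a standard type let $\Sigma$ be the $4\times4$ covariance matrix of $x$. Condition (b) of \cite{Yin} for quaternion entries says that $\Sigma=I/4$. Define an operator on $\mathbb R^3$ by $Ru=\E(xu\bar x)$. Its symmetric and antisymmetric parts are
\[
S=\E\big((x_0^2-|\vec x|^2)I+2\vec x\vec x^{\,T}\big),\qquad Au=v\times u,\quad\text{where } v=2\E(x_0\vec x).
\]
Conversely $R$ determines $\Sigma$, since
\begin{equation}\label{RS}
\E x_0^2=\frac{1+\tr S}4,\qquad \E(x_0\vec x)=\frac v2,\qquad \E\,\vec x\vec x^{\,T}=\frac S2+\frac{1-\tr S}4\,I .
\end{equation}
Reading $\sinh(zA)/A$ as a power series, put
\begin{equation}\label{D}
\cD(z)=\det\Big(\cosh(zA)-S\,\frac{\sinh(zA)}A\Big),
\end{equation}
and
\[
\alpha_1=\sigma^2,\qquad\alpha_2=M-1,\qquad\alpha_l=-\frac l2\,[z^l]\log\big((1-z)\cD(z)\big)\quad(l\ge3).
\]
If $\beta\Sigma$ is the projection onto a $\beta$-dimensional subalgebra, then $\cD(z)=(1-z)^{4/\beta-1}$, so $\alpha_l=2/\beta$ for all $l\ge3$.

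Let $F$ be the semicircular law on $[-2,2]$. Let $\mathcal A$ be the set of functions that are analytic on an open set $\mathcal U\supset[-2,2]$ and real on $\mathcal U\cap\mathbb R$. For $f\in\mathcal A$ put
\[
G_n(f)=\sum_{j=1}^nf(\lambda_j/\sqrt n)-n\int f\,dF,\qquad\psi_l(f)=\frac1{2\pi}\int_{-\pi}^\pi f(2\cos\theta)\cos(l\theta)\,d\theta,
\]
with $G_n(f)=0$ if some $\lambda_j/\sqrt n$ lies outside $\mathcal U$.

\begin{thm}\label{th2}
For Wigner matrices of a fixed standard type, $\{G_n(f):f\in\mathcal A\}$ converges in finite-dimensional distributions to a Gaussian process $G$ with
\[
\E G(f)=\sum_{l\ge1}(\alpha_l-1)\psi_{2l}(f),\qquad{\rm Cov}(G(f),G(g))=\sum_{l\ge1}l\,\alpha_l\,\psi_l(f)\psi_l(g).
\]
\end{thm}

Thus $l\alpha_l$ is the limiting variance for $f(x)=2T_l(x/2)$, where $T_l$ is the Chebyshev polynomial. The next theorem inverts the map from $\Sigma$ to these variances.

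\begin{thm}\label{th3}
\begin{itemize}
\item[(a)] For two standard types $(\mu,\delta)$ and $(\tilde\mu,\tilde\delta)$, the following are equivalent:
\begin{itemize}
\item[(i)] $\alpha_l=\tilde\alpha_l$ for $3\le l\le29$;
\item[(ii)] $\alpha_l=\tilde\alpha_l$ for all $l\ge3$;
\item[(iii)] $\tilde\Sigma=O\Sigma O^T$ for an automorphism or anti-automorphism $O$ of $\HH$.
\end{itemize}
They hold whenever the two types have the same eigenvalue law for one size $n\ge29$.
\item[(b)] A standard type has $\alpha_4=\alpha_5$ if and only if, for some $\beta\in\{1,2,4\}$, the matrix $\beta\Sigma$ is the projection onto a $\beta$-dimensional subalgebra.
\end{itemize}
\end{thm}

\begin{remark}
By part (b), for standard types the second moment conditions of \cite{Yin} are necessary, up to automorphism, for a formula with a single $\beta$. Under those conditions Theorem \ref{th2} agrees with the mean and with the integral form of the covariance in \cite{Yin}. The coefficient of $\psi_2(f)\psi_2(g)$ in the series printed there should read $2(M-1)$, as $f(x)=x^2$ shows.
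\end{remark}

\begin{remark}
The number $29$ is not claimed to be optimal. We do not know whether the eigenvalue laws determine a general $\mu$ up to automorphisms and anti-automorphisms. Theorem \ref{th3} gives this within the class of standard types with Gaussian $\mu$, and Theorem \ref{iso} below gives it when one of the two laws is rotation invariant on $\HH$.
\end{remark}

\section{Proof of Theorem \ref{th1}}

A \emph{piece} on $\{1,\dots,n\}$ is a loop at a vertex $j$, an edge $jk$, or an unoriented cycle $C=(j_1,\dots,j_l)$ through $l\ge3$ distinct vertices. Its length is its number of vertices, and its weight $\omega$ is, respectively,
\[
x_{jj},\qquad-|x_{jk}|^2,\qquad2(-1)^{l-1}r_C,\quad\text{where } r_C=\Re(x_{j_1j_2}x_{j_2j_3}\cdots x_{j_lj_1}).
\]
A \emph{$k$-family} $\cF$ is a set of vertex-disjoint pieces covering exactly $k$ vertices, and $\omega(\cF)$ is the product of their weights. By Lemma \ref{moore}, the elementary symmetric function $e_k$ of the eigenvalues is the sum of $\omega(\cF)$ over all $k$-families.

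Put $y_{jk}=|x_{jk}|^2-1$. Define $\omega^\circ$ in the same way as $\omega$, except that an edge piece has weight $-y_{jk}$, and let $\Phi_k$ be the sum of $\omega^\circ(\cF)$ over all $k$-families. The monic Hermite polynomial $H_m(z)$ is the sum of $(-1)^{|\mathcal M|}z^{m-2|\mathcal M|}$ over the partial matchings $\mathcal M$ of $m$ points. Writing $-|x_{jk}|^2=-1-y_{jk}$ therefore gives
\begin{equation}\label{herm}
\prod_{j=1}^n(z-\lambda_j)=\sum_{k=0}^n(-1)^k\Phi_kH_{n-k}(z).
\end{equation}
In particular, $\Phi_k$ is a function of the eigenvalues.

For a standard type the variables $\omega^\circ(\cF)$ are orthogonal. Indeed, of two different families one uses a loop or an edge that the other does not, and integrating over that entry gives zero. By Lemma \ref{cyc}(c), the sum of $\E(\omega^\circ)^2$ over the pieces with a given vertex set of size $l$ is $(l-1)!\,\alpha_l$. The exponential formula yields
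\begin{equation}\label{var}
\E\Phi_k^2=(n)_k\,[t^k]\exp\Big(\sum_{l\ge1}\frac{\alpha_l}lt^l\Big).
\end{equation}

For $\theta>0$, let $\bx^\theta$ have the law of $\bx$ reweighted by $\exp(-\theta\sum\lambda_j^2)$. Since
\[
\sum_j\lambda_j^2=\sum_jx_{jj}^2+2\sum_{j<k}|x_{jk}|^2,
\]
$\bx^\theta$ is a Wigner matrix of type $(\mu_\theta,\delta_\theta)$, where $\mu_\theta(dx)\propto e^{-2\theta|x|^2}\mu(dx)$ and $\delta_\theta(dx)\propto e^{-\theta x^2}\delta(dx)$. Its entries have Gaussian tails, and its eigenvalue law depends only on that of $\bx$.

The ``if'' part of Theorem \ref{th1}(a) is classical \cite{Mehta}. For the converse, we show in Subsections \ref{s1}--\ref{s3} that $\beta\in\{1,2,4\}$ and that $\mu$ is carried by a subalgebra of dimension $\beta$. After an automorphism, the following theorem then finishes the proof, with $\nu$ Gaussian.

\begin{thm}\label{iso}
Let $\mu$ and $\nu$ be laws on $\FF\in\{\mathbb R,\mathbb C,\HH\}$, with $\nu$ invariant under all orthogonal maps of $\FF$. If the Wigner matrices of types $(\mu,\delta)$ and $(\nu,\tilde\delta)$ have the same eigenvalue law for one size $n\ge4$, then $\mu=\nu$ and $\delta=\tilde\delta$.
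\end{thm}

Theorem \ref{iso} is proved in Subsection \ref{s4}, and Theorem \ref{th1}(b) in Subsection \ref{s5}.

\subsection{Diagonal, Modulus and Mean}\label{s1}
For any Wigner matrix with $n\ge2$, the joint law of $\sum\lambda_j$ and $\sum\lambda_j^2$ determines $\delta$ and the law of $|x|$. Indeed, the trace of $\bx^\theta$ has moment generating function $(\int e^{tx}\delta_\theta(dx))^n$, which determines $\delta_\theta$ and hence $\delta$. The Laplace transform of $\sum\lambda_j^2$ then gives that of $|x|^2$.

Until the end of Subsection \ref{s3}, assume that $n\ge4$ and that the eigenvalues of $\bx$ follow the G$\beta$E. Put $\alpha=2/\beta$. In Lemma \ref{tri}, $\beta\sum b_j^2$ is distributed as a sum of $\binom n2$ independent $\chi^2_\beta$ variables. The previous paragraph therefore gives
\begin{equation}\label{rad}
\delta=N(0,\alpha),\qquad\beta|x|^2\sim\chi^2_\beta .
\end{equation}
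Thus $y=|x|^2-1$ has $\E y=0$, $\E y^2=\alpha$ and $\E y^3=2\alpha^2$.

Let $q=\E x$. Only quadrilaterals contribute to $\E\Phi_4$. For the three quadrilaterals on four given vertices, $\E r_C$ equals $\Re(q^3\bar q)$, $|q|^4$ and $|q|^4$. Hence $\E\Phi_4\le-2\binom n4|q|^4$. By Lemma \ref{tri} the expected characteristic polynomial is $H_n$, so $\E\Phi_4=0$ and $q=0$. In particular, $(\mu,\delta)$ is standard, with $\alpha_1=\alpha_2=\alpha$.

The eigenvalues of $(1+2\alpha\theta)^{1/2}\bx^\theta$ again follow the G$\beta$E, so every conclusion about $\bx$ applies to this matrix as well. Thus $\E(xe^{-2\theta|x|^2})=0$ for all $\theta\ge0$, and differentiation gives
\begin{equation}\label{odd}
\E\big(x|x|^{2j}\big)=0,\qquad j\ge0.
\end{equation}

\subsection{Three Moment Identities}\label{s2}
Let $\Lambda=\E\big(r_{(1,2,3)}^2(y_{12}+y_{13}+y_{23})\big)$, and let $\Theta$ be the average of
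\[
\E\big(r_{(j,m,k)}\,r_{(j,m',k)}\,r_{(j,m,k,m')}\big)
\]
over all orderings $(j,k,m,m')$ of four given indices. We claim that \eqref{rad} and \eqref{odd} imply
\begin{equation}\label{third}
\E\Phi_3^2\Phi_4=\tfrac14(n)_5\,\alpha^3(1+\alpha)^2-(n)_4\big(\alpha^4+\tfrac43\alpha\Lambda+4\Theta\big).
\end{equation}

Expand the left side over $3$-families $\cF_1,\cF_2$ and a $4$-family $\cF_3$. In a nonzero term, every loop and edge that occurs is used by at least two families. No loop is used by all three, because $\E x_{jj}^3=0$. By \eqref{odd}, an edge on a cycle of one family lies on a cycle of another. The case where $\cF_1$ and $\cF_2$ are the same triangle contributes nothing, since $\cF_3$ then covers a vertex alone. Four cases remain.
\begin{enumerate}
\item There is no cycle, and no piece is common to all three families. Then $\cF_1$ and $\cF_2$ share a loop, and each shares a $2$-family with $\cF_3$. The total is $\frac14(n)_5\,\alpha(\alpha^2+\alpha)^2$.
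\item There is no cycle, and one edge is common to all three families. Each of $\cF_1,\cF_2$ then shares a loop with $\cF_3$. The total is $\frac12(n)_4(-2\alpha^2)\alpha^2$.
\item One of $\cF_1,\cF_2$ is a triangle $T$, and $\cF_3$ consists of $T$ and a loop. The remaining family consists of that loop and an edge of $T$. The total is $-2\cdot\frac16(n)_4\cdot4\alpha\Lambda$.
\item $\cF_1$ and $\cF_2$ are different triangles with a common edge, and $\cF_3$ is the quadrilateral formed by their other edges. The total is $-\frac12(n)_4\cdot8\Theta$.
\end{enumerate}
This proves \eqref{third}.

Next we show that, for every $\beta>0$, the G$\beta$E satisfies
\begin{equation}\label{gbe}
\begin{split}
\E\Phi_k^2&=(n)_k\,[t^k](1-t)^{-\alpha}\qquad(k=3,4),\\
\E\Phi_3^2\Phi_4&=\tfrac14(n)_5\,\alpha^3(1+\alpha)^2-(n)_4(\alpha^4+2\alpha^3+\alpha^2).
\end{split}
\end{equation}
In the GOE, GUE and GSE, the modulus and direction of an entry are independent, and a product of entries along a path has covariance $\beta^{-1}I$ on $\mathbb R^\beta$. Hence $\alpha_3=\alpha_4=\alpha$, $\Lambda=3\alpha^2/2$ and $\Theta=\beta^{-2}$ for these ensembles. By \eqref{var} and \eqref{third}, the identities \eqref{gbe} hold for $\alpha=2,1,\frac12$.

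For general $\beta$, use the tridiagonal model of Lemma \ref{tri}. There $\Phi_k$ is a polynomial of degree $k$ in the $a_j$ and $b_j$, even in each $b_j$, with leading part $e_k$. The moment $\E a_j^{2m}$ is a multiple of $\alpha^m$, while $\E b_j^{2m}=j(j+\alpha)\cdots(j+(m-1)\alpha)$ has degree $m-1$ for $m\ge1$. So the three left sides of \eqref{gbe} are polynomials in $\alpha$ of degrees at most $3$, $4$ and $5$. The coefficients in those degrees come from $e_k(a_1,\dots,a_n)$ alone. They equal $\binom n3$, $\binom n4$ and $(n)_5/4$, as on the right sides.

Moreover, $\Phi_3$ and $\Phi_4$ vanish when $a_j=0$ and $b_j^2=j$ for all $j$. As $\alpha\to0$, the variables $a_j$ and $b_j^2-j$ are $O(\alpha^{1/2})$ in every $L^p$, $p<\infty$. Hence the three left sides are $O(\alpha)$, $O(\alpha)$ and $O(\alpha^{3/2})$, and so they are divisible by $\alpha$, $\alpha$ and $\alpha^2$. The differences between the two sides of \eqref{gbe} thus have degrees at most $2,3,4$ and at least $4,4,5$ zeros, counted with multiplicity. They vanish identically.

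We return to $\bx$. Comparing \eqref{var} with \eqref{gbe} gives $\alpha_3=\alpha_4=\alpha$. Applied to $(1+2\alpha\theta)^{1/2}\bx^\theta$, this shows that $r_{(1,2,3)}^2$ has mean $\frac\alpha2(1+2\alpha\theta)^{-3}$ under the law of $\bx^\theta$. The derivative of that mean at $\theta=0$ is $-2\Lambda$, so $\Lambda=3\alpha^2/2$. Now compare \eqref{third} with \eqref{gbe}. With $w=1/\beta$, we have obtained
\begin{equation}\label{key}
\alpha_3=\alpha_4=2w,\qquad\Theta=w^2 .
\end{equation}

\subsection{The Support of the Entries}\label{s3}
Let $x,x'$ be independent with law $\mu$. Let $\Sigma_1,\Sigma_2,\Sigma_3$ be the covariance matrices of $\bar xx'$, $xx'$ and $x\bar x'$. Like $\Sigma$, they have trace $1$. For $j<k$, the product $p=x_{jm}x_{mk}$ has covariance $\Sigma_1$, $\Sigma_2$ or $\Sigma_3$ according as $m<j$, $j<m<k$ or $m>k$. With $p'=x_{jm'}x_{m'k}$, the variables $x_{jk},p,p'$ are independent, and
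\[
r_{(j,m,k)}=\langle p,x_{jk}\rangle,\qquad r_{(j,m',k)}=\langle p',x_{jk}\rangle,\qquad r_{(j,m,k,m')}=\langle p,p'\rangle .
\]
Generate the relative order of $j,k,m,m'$ by four independent uniform points of $[0,1]$, and condition on the positions $s<t$ of the first two. Put
\[
\Sigma_{st}=s\Sigma_1+(t-s)\Sigma_2+(1-t)\Sigma_3,
\]
and let ${\rm Av}$ denote the average over $0<s<t<1$. Then
\[
\frac{\alpha_3}2={\rm Av}\tr(\Sigma\Sigma_{st}),\qquad\frac{\alpha_4}2={\rm Av}\tr\Sigma_{st}^2,\qquad\Theta={\rm Av}\tr(\Sigma\Sigma_{st}^2).
\]
By \eqref{key},
\[
{\rm Av}\,\big\|(\Sigma_{st}-wI)\Sigma^{1/2}\big\|_{HS}^2=\Theta-w\alpha_3+w^2=0 .
\]
Let $V$ be the range of $\Sigma$, which is the linear span of the support of $\mu$. By continuity in $(s,t)$, each of $\Sigma_1,\Sigma_2,\Sigma_3$ acts on $V$ as multiplication by $w>0$.

If $\dim V=4$, then $1=\tr\Sigma_1=4w$, so $\beta=4$.

If $\dim V\le2$, choose a unit vector $u\in V$. The space $\FF=\bar uV$ contains $1$ and has dimension at most $2$, so it is a subalgebra. Since $\bar xx'\in\FF$ almost surely, $V\subset\operatorname{range}\Sigma_1\subset\FF$. Hence $V=\FF$ and $1=\tr\Sigma_1=w\dim V$, that is, $\beta=\dim V$.

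Finally suppose that $\dim V=3$. Then $\Sigma_{st}$ has eigenvalues $w,w,w,1-3w$. The equation $\alpha_4=2w$ becomes $3w^2+(1-3w)^2=w$, so $w=1/4$ or $w=1/3$. If $w=1/4$, Lemma \ref{cyc} gives $\tr K_R^4=0$ and $R=0$. Then $\Sigma=I/4$ by \eqref{RS}, a contradiction. If $w=1/3$, the range of $\Sigma_2$ is $V$, so $V$ is closed under multiplication. It contains a non-real $q$, hence also $|q|^2=2q_0q-q^2$. It is therefore a vector space over $\mathbb R+\mathbb Rq\cong\mathbb C$ and has even dimension, again a contradiction.

Thus $\beta\in\{1,2,4\}$, and $\mu$ is carried by the $\beta$-dimensional subalgebra $V$.

\subsection{The Proof of Theorem \ref{iso}}\label{s4}
By the first paragraph of Subsection \ref{s1}, $\delta=\tilde\delta$ and $|x|$ has the same law under $\mu$ and $\nu$.

For $\FF=\HH$, let $\rho_\ell(x)$ be the $\ell$-th symmetric power of the $2\times2$ complex matrix of $x$. For $\FF=\mathbb C$ or $\mathbb R$, let $\rho_\ell(x)=x^\ell$, where in the real case only $\ell\le1$ is used. We need the following standard facts about spherical harmonics.
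\begin{itemize}
\item $\rho_\ell$ is multiplicative, and $\rho_\ell(\bar x)=\rho_\ell(x)^*$. For $\ell\ge1$ it has mean zero on the unit sphere.
\item A polynomial of degree at most $\ell$ on $\FF$ is a linear combination of powers of $|x|^2$ times entries of the $\rho_m$, $m\le\ell$, or their complex conjugates.
\item For some $c>0$, the difference $(2\Re q)^\ell-c\,\Re\tr\rho_\ell(q)$ is a linear combination of the functions $|q|^{2j}(\Re q)^{\ell-2j}$, $1\le j\le\ell/2$.
\end{itemize}

We prove by induction on $\ell\ge1$ that $\int\rho_\ell\,d\mu_\theta=0$ for all $\theta>0$. Fix $\theta$, and put
\[
\Delta=\mu_\theta-\nu_\theta,\qquad Q=\int\rho_\ell\,d\Delta=\int\rho_\ell\,d\mu_\theta .
\]
Differentiating the induction hypothesis in $\theta$, and using the equality of the radial laws, we get
\begin{equation}\label{kill}
\int|x|^{2j}P(x)\,\Delta(dx)=0\qquad\text{for }j\ge0\text{ and every polynomial $P$ with }\deg P<\ell .
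\end{equation}

Let $k=3$ or $4$. The mean of $e_k^\ell$ is the same for the types $(\mu_\theta,\delta_\theta)$ and $(\nu_\theta,\delta_\theta)$. Write $\mu_\theta=\nu_\theta+\Delta$ on every edge. The difference of the two means is then a sum of integrals of $\omega(\cF_1)\cdots\omega(\cF_\ell)$, where the $\cF_a$ are $k$-families, a nonempty set $B$ of edges carries $\Delta$, and the other edges carry $\nu_\theta$. A nonzero term has two properties.

First, by \eqref{kill}, every edge of $B$ lies on a cycle of every $\cF_a$.

Second, no vertex $j$ meets exactly one edge of $B$. To see this, take a unit $u\in\FF$ and replace $x_{jm}$ by $ux_{jm}$ and $x_{mj}$ by $x_{mj}\bar u$ for all $m\ne j$. This preserves every weight and every factor $\nu_\theta$. If $j$ meets exactly one edge of $B$, averaging over $u$ replaces $\Delta$ on that edge by its spherical average, which is zero.

Since $k\le4$, a family contains at most one cycle. It follows that $B$ is the edge set of a cycle $C$ that belongs to every $\cF_a$. By \eqref{kill} and the facts above, in the notation of Lemma \ref{cyc},
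\[
I(C):=\int(2r_C)^\ell\prod_{e\in C}\Delta(dx_e)=c\,\Re\tr(Q_{j_1j_2}\cdots Q_{j_lj_1}).
\]
For $k=3$ we conclude that $I(T)=0$, this value being the same for all triangles $T$. For $k=4$, the terms in which $B$ is a triangle contain the factor $I(T)$ and vanish. Hence the sum of $I(C)$ over all quadrilaterals is zero. By Lemma \ref{cyc}(a), $\tr K_Q^4=0$ and $Q=0$. This completes the induction.

It follows that $\mu_\theta$ and $\nu_\theta$ have the same moments. They have Gaussian tails, so they are equal, and $\mu=\nu$. \qed

\subsection{Matrices of Size Three}\label{s5}
Let $1<\beta<2$, and let the angle $\vartheta$ have density proportional to $|\sin\vartheta|^{\beta-2}$. Its odd Fourier coefficients vanish, and
\[
\gamma_j:=\E\cos(2j\vartheta)=\prod_{m=0}^{j-1}\Big(1-\frac{\beta-1}{m+\beta/2}\Big).
\]
This sequence is positive, log-convex and tends to $0$. Hence $\gamma_j^{1/3}$ is convex and tends to $0$, and so it is the Fourier sequence of an even probability density on the circle \cite[Theorem I.4.1]{Katz}. There is therefore a symmetric angle $\varphi$ with vanishing odd Fourier coefficients and $\E\cos(2j\varphi)=\gamma_j^{1/3}$. Take $\delta$ and $|x|$ as in \eqref{rad}, and let $x=|x|e^{i\varphi}$ with $\varphi$ independent of $|x|$. Then $\varphi_{12}+\varphi_{23}-\varphi_{13}$ has the law of $\vartheta$.

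Conjugation by a diagonal unitary matrix turns $x_{12},x_{13},x_{23}$ into $|x_{12}|,|x_{13}|,|x_{23}|e^{i\vartheta}$. The last entry has density proportional to $|t|^{\beta-2}e^{-\beta(s^2+t^2)/2}$ at $s+it$. So the real part of the lower $2\times2$ block is a multiple of a GOE matrix, independent of the imaginary part, and the imaginary part is fixed by real rotations. The block is thus invariant in law under conjugation by $SO(2)$, and it is independent of the first row. Rotate $(|x_{12}|,|x_{13}|)$ to $(b,0)$, where $\beta b^2\sim\chi^2_{2\beta}$, and remove the remaining phase. This gives the matrix of Lemma \ref{tri}, with its indices reversed.

For $\beta=2$ or $4$, multiply the density of an off-diagonal entry of the GUE or GSE by $1+g(x/|x|)$, where $g(u)=u_0u_1$. The new law is not Gaussian. The eigenvalues depend only on the diagonal, the moduli, and $r=\Re(u_{12}u_{23}\bar u_{13})$, where $u_{jk}=x_{jk}/|x_{jk}|$. Integrate a bounded function of $r$ against $\prod(1+g(u_{jk}))$, with the $u_{jk}$ uniform. The terms with one or two factors $g$ vanish, since $g$ has mean zero and $r$ is independent of any two of the $u_{jk}$. The term with three factors changes sign under
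\[
(u_{12},u_{23},u_{13})\mapsto(\bar u_{23},\bar u_{12},\bar u_{13}),
\]
which preserves $r$, so it vanishes too. The eigenvalue law is unchanged, and Theorem \ref{th1} is proved. \qed

\section{Proof of Theorem \ref{th2}}

Let $\xi_l\sim N(0,\alpha_l/l)$ be independent, and put
\[
\mathcal E(t)=\exp\sum_{l\ge1}\Big(\xi_lt^l-\frac{\alpha_l}{2l}t^{2l}\Big).
\]
Since $0\le\alpha_l\le2$ for $l\ge3$, this function is almost surely analytic and has no zeros in $|t|<1$.

\subsection{Finite Dimensional Convergence}\label{fd}
We show that the variables $\Phi_k/\sqrt{(n)_k}$ converge jointly in law to the coefficients $[t^k]\mathcal E(t)$.

Suppose first that the entries are bounded. For $\mathbf m=(m_1,m_2,\dots)$ with $k=\sum lm_l<\infty$, let $Y_{\mathbf m}$ be $n^{-k/2}$ times the sum of $\omega^\circ(\cF)$ over the families with $m_l$ pieces of length $l$. In a nonzero term of a joint moment of such variables, every loop and edge that occurs is used by at least two families. Hence every vertex that occurs is covered at least twice. By the normalization, only the terms in which each vertex is covered exactly twice survive as $n\to\infty$. In such a term the two families at a vertex use the same loops and edges there. So the pieces fall into vertex-disjoint pairs of identical pieces from different families. A pair of length $l$ contributes
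\[
\lim_{n\to\infty}n^{-l}\binom nl(l-1)!\,\alpha_l=\frac{\alpha_l}l .
\]
This is the diagram formula for Wick products \cite[Chapter 3]{Janson}. Thus the joint moments of the $Y_{\mathbf m}$ converge to those of
\[
W_{\mathbf m}(\xi)=\prod_l\frac{:\!\xi_l^{m_l}\!:}{m_l!}.
\]

Let $Z_l$ be the variable $Y_{\mathbf m}$ for a single piece of length $l$. Convergence of moments gives $(Z_l)\Rightarrow(\xi_l)$, and also $\E(Y_{\mathbf m}-W_{\mathbf m}(Z))^2\to0$. The claim follows, because $\sum_{\mathbf m}t^kW_{\mathbf m}(\xi)=\mathcal E(t)$.

For a general standard type, approximate each entry by a bounded function of itself, in $L^4$ off the diagonal and in $L^2$ on it, so that the new type is standard. The differences between the old and new $\omega^\circ(\cF)$ are again orthogonal. For fixed $k$, the change in $\Phi_k/\sqrt{(n)_k}$ is therefore small in $L^2$, uniformly in $n$. The change in each $\alpha_l$ is small as well, and the claim follows in general.

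\subsection{Convergence of the Characteristic Polynomial}
We use the notation $\Omega_\varepsilon$, $g_m$ and $\zeta$ of Lemma \ref{hl}. By \eqref{herm},
\[
\Psi_n(z):=\frac{\prod_j(\sqrt nz-\lambda_j)}{H_n(\sqrt nz)}=\sum_{k=0}^n(-1)^k\frac{\Phi_k}{\sqrt{(n)_k}}\prod_{m=n-k+1}^ng_m\big(z\sqrt{n/m}\big).
\]
The set $\Omega_\varepsilon$ is stable under multiplication by real numbers $\ge1$, and $\sup_{\Omega_\varepsilon}|\zeta|<1$. By Lemma \ref{hl} there are $\varrho<1$ and $m_0$ such that the factors with $m\ge m_0$ are bounded by $\varrho$ on $\Omega_\varepsilon$. The factors with $m<m_0$ tend to $0$ uniformly as $n\to\infty$. So for large $n$ the $k$-th product is bounded by $\varrho^k$, and for fixed $k$ it tends uniformly to $\zeta^k$.

By \eqref{var}, $\E\Phi_k^2/(n)_k$ is bounded by a polynomial in $k$. The tails of the series are thus uniformly small in expected supremum norm. Together with Subsection \ref{fd}, this shows that $\Psi_n\Rightarrow\mathcal E(-\zeta)$ in the supremum norm on $\Omega_\varepsilon$.

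The limit is almost surely bounded away from $0$. Hence, with probability tending to $1$, no $\lambda_j/\sqrt n$ lies in $\Omega_\varepsilon$. Take $\varepsilon$ small, and let $\mathcal C$ be the boundary of $\Omega_{2\varepsilon}$, oriented counterclockwise. On this event,
\[
G_n(f)=\frac1{2\pi i}\oint_{\mathcal C}f(z)\Big(\frac{\Psi_n'(z)}{\Psi_n(z)}+n\big(g_n(z)-\zeta(z)\big)\Big)dz .
\]
By the continuous mapping theorem and Lemma \ref{hl}, these variables converge jointly in law to
\[
\frac1{2\pi i}\oint_{\mathcal C}f(z)\,\frac d{dz}\sum_{l\ge1}\Big(\xi_l(-\zeta)^l+\frac{1-\alpha_l}{2l}\zeta^{2l}\Big)dz .
\]
The substitution $z=\zeta+\zeta^{-1}$ gives $\frac1{2\pi i}\oint_{\mathcal C}f\,d(\zeta^l)=-l\psi_l(f)$. The limit is therefore
\[
G(f)=\sum_{l\ge1}(-1)^{l-1}l\,\xi_l\,\psi_l(f)+\sum_{l\ge1}(\alpha_l-1)\psi_{2l}(f),
\]
which has the stated mean and covariance. \qed

\section{Proof of Theorem \ref{th3}}

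\subsection{Recovering the Covariance from $\cD$}\label{rec}
Let $\tau=|v|$. If $\tau=0$, then $\cD(z)=\det(I-zS)$ is a polynomial of degree at most $3$, and it determines $S$ up to an orthogonal change of basis.

Let $\tau>0$. Choose an orthonormal basis of $\mathbb R^3$, of either orientation, whose first vector is $v/\tau$ and in which
\[
S=\begin{pmatrix}t_0&u_1&u_2\\u_1&t_1&0\\u_2&0&t_2\end{pmatrix},\qquad t_1\ge t_2,\quad u_1,u_2\ge0,
\]
with $u_2=0$ if $t_1=t_2$. In this basis $A^2=-\tau^2\operatorname{diag}(0,1,1)$. With $c=\cos\tau z$ and $s=\tau^{-1}\sin\tau z$, formula \eqref{D} becomes $\cD(z)=p(z)+zq(z)$, where
\begin{equation}\label{pq}
p=(c-t_1s)(c-t_2s),\qquad q=-t_0p-(u_1^2+u_2^2)\,cs+(t_2u_1^2+t_1u_2^2)\,s^2 .
\end{equation}
Both $p$ and $q$ are linear combinations of $1$ and $e^{\pm2i\tau z}$. The function $p$ is not constant, since it is a product of two nonzero real sinusoids of frequency $\tau$. By the linear independence of the functions $z^ke^{\gamma z}$, the function $\cD$ is not a polynomial, and it determines $\tau$, $p$ and $q$.

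The functions $c^2,cs,s^2$ are linearly independent. Hence $p$ determines $t_1$ and $t_2$, and then $q$ determines $t_0$, $u_1^2+u_2^2$ and $t_2u_1^2+t_1u_2^2$. These determine $u_1$ and $u_2$.

In both cases, two types have the same $\cD$ exactly when their pairs $(S,v)$ differ by an orthogonal map of $\mathbb R^3$. By \eqref{RS}, this is condition (iii). In particular (iii) implies (ii), which implies (i).

\subsection{Finitely Many Variances Suffice}\label{fin}
Assume (i). There is a real polynomial $P(z)=az+bz^2$ such that
\[
h:=e^P\cD-\tilde\cD=O(z^{30})\qquad(z\to0).
\]
Let $L=\partial(\partial^2+4\tau^2)$ and $\tilde L=\partial(\partial^2+4\tilde\tau^2)$, where $\partial=d/dz$. By Subsection \ref{rec}, $\tilde L^2\tilde\cD=0$, also when $\tilde\tau=0$. So $\tilde L^2h=e^Pg$, where $g$ is a combination of derivatives of $\cD$ with polynomial coefficients of degree at most $6$.

If $\tau>0$, then $g$ is a combination of $1$ and $e^{\pm2i\tau z}$ with polynomial coefficients of degree at most $7$. If $\tau=0$, it is a polynomial of degree at most $9$. In both cases $L^8g=0$. This equation has order $24$ and $g=O(z^{24})$, so $g=0$. Then $\tilde L^2h=0$ and $h=O(z^6)$, so $h=0$.

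Thus $\tilde\cD=e^P\cD$. On the real axis both $\cD$ and $\tilde\cD$ grow at most polynomially. Neither tends to $0$ as $z\to+\infty$: this is clear for a nonzero polynomial, and for $\tau>0$ formula \eqref{pq} gives $\cD(z)=1-t_0z$ on $(\pi/\tau)\mathbb Z$. Hence $P=0$ and $\cD=\tilde\cD$, which gives (iii).

If the two eigenvalue laws agree for one $n\ge29$, then so do the numbers $\E\Phi_k^2$, $k\le29$. By \eqref{var} these determine $\alpha_1,\dots,\alpha_{29}$. This proves (a).

\subsection{The Case $\alpha_4=\alpha_5$}
Since $\|R\|\le\E|x|^2=1$, the eigenvalues $\kappa$ of the operator $K_R$ in Lemma \ref{cyc} lie in $[-1,1]$. We have $2(\alpha_4-\alpha_5)=\sum\kappa^4(1-\kappa)$. If this is zero, $K_R$ is a projection of some finite rank $d$, and Lemma \ref{cyc}(b) gives
\[
\cD(z)=e^{(d-\tr S)z}(1-z)^d .
\]
The growth argument of Subsection \ref{fin} removes the exponential factor. By Subsection \ref{rec}, $v=0$ and $S$ is a projection of rank $d\le3$. By \eqref{RS}, $d=2$ would give $\Sigma$ the eigenvalue $-1/4$, which is impossible. For $d=0,1,3$, the matrix $\beta\Sigma$ is the projection onto a subalgebra of dimension $\beta=4,2,1$, respectively. The converse was noted in Section 2. \qed

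\section{Appendix}

\begin{lemma}[Dyson \cite{D70}; see also Chapter 5 of \cite{Mehta}]\label{moore}
For an $n\times n$ quaternion Hermitian matrix $(m_{jk})$, the product of the $n$ eigenvalues is
\[
\sum_{\pi\in S_n}\operatorname{sgn}(\pi)\prod_{(j_1\cdots j_l)}\Re(m_{j_1j_2}m_{j_2j_3}\cdots m_{j_lj_1}),
\]
where the product runs over the cycles of $\pi$.
\end{lemma}

\begin{lemma}[Dumitriu and Edelman \cite{DE}]\label{tri}
Let $\beta>0$. Let $a_1,\dots,a_n\sim N(0,2/\beta)$ and $b_1,\dots,b_{n-1}\ge0$, with $\beta b_j^2\sim\chi^2_{j\beta}$, be independent. The eigenvalues of the symmetric tridiagonal matrix with diagonal $(a_j)$ and off-diagonal $(b_j)$ follow the G$\beta$E.
\end{lemma}

The characteristic polynomials of its leading blocks satisfy $P_{j+1}=(z-a_{j+1})P_j-b_j^2P_{j-1}$, while $H_{j+1}=zH_j-jH_{j-1}$. Hence $\E P_n=H_n$, and $P_n=H_n$ when $a_j=0$ and $b_j^2=j$ for all $j$.

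\begin{lemma}\label{cyc}
For a square complex matrix $Q$, put $Q_{st}=Q$ if $s<t$ and $Q_{st}=Q^*$ if $s>t$. Let $K_Q$ be the self-adjoint Hilbert--Schmidt operator with kernel $Q_{st}$ on square integrable vector functions on $[0,1]$.
\begin{itemize}
\item[(a)] For $l\ge3$, the average of $\tr(Q_{j_1j_2}\cdots Q_{j_lj_1})$ over all orderings of $l$ distinct indices is $\tr K_Q^l$. Moreover $\|K_Q\|\le\|Q\|$, and $\tr K_Q^4=0$ only if $Q=0$.
\item[(b)] For a standard type and small $|z|$,
\[
\log\cD(z)=-z\tr S-\sum_{l\ge2}\frac{z^l}l\tr K_R^l .
\]
\item[(c)] For a standard type and $l\ge3$, we have $\alpha_l=\frac12(1+\tr K_R^l)$, and this is the average of $2\E r_C^2$ over the cycles $C$ on any given $l$ vertices. In particular $0\le\alpha_l\le2$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The trace of $K_Q^l$ is the integral of $\tr(Q_{s_1s_2}\cdots Q_{s_ls_1})$ over $[0,1]^l$, and all relative orders of the variables have equal volume. The norm bound follows from $\|Q_{st}\|=\|Q\|$. The last claim holds because $K_Q$ is self-adjoint.

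(b) Let $J$ be the $N\times N$ matrix with $J_{jk}=\operatorname{sgn}(k-j)$, and let $\mathbf1$ be the vector of ones. Put
\[
K_N=N^{-1}(\mathbf1\mathbf1^T\otimes S+J\otimes A).
\]
Then $\tr K_N=\tr S$. For $l\ge2$, $\tr K_N^l\to\tr K_R^l$ and $|\tr K_N^l|\le\|R\|_{HS}^l$. It therefore suffices to show that $\det(I-zK_N)\to\cD(z)$ for small $|z|$.

An $N\times N$ matrix with $d$ on the diagonal, $p$ above it and $q\ne p$ below it has determinant $\big(p(d-q)^N-q(d-p)^N\big)/(p-q)$. Hence $\det(I-aJ-b\mathbf1\mathbf1^T)=c_N(a)-b\,s_N(a)$, where
\[
c_N(a)=\frac{(1+a)^N+(1-a)^N}2,\qquad s_N(a)=\frac{(1+a)^N-(1-a)^N}{2a}.
\]
In other words, $\det(I-aJ)=c_N(a)$ and $\mathbf1^T(I-aJ)^{-1}\mathbf1=s_N(a)/c_N(a)$. Diagonalize $A$, and treat $\mathbf1\mathbf1^T\otimes S$ as a perturbation of rank at most three. The matrix determinant lemma gives
\[
\det(I-zK_N)=\det\Big(c_N(zA/N)-\frac zN\,S\,s_N(zA/N)\Big),
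\]
which tends to $\cD(z)$.

(c) The first identity follows from (b). Let ${\rm Ad}_q$ be the operator $u\mapsto qu\bar q$ on $\mathbb R^3$. It is multiplicative in $q$, and
\[
{\rm Ad}_{\bar q}={\rm Ad}_q^T,\qquad4(\Re q)^2=|q|^2+\tr{\rm Ad}_q .
\]
By independence, $4\E r_C^2=1+\tr(R_{j_1j_2}\cdots R_{j_lj_1})$. Now apply (a), and note that $\E r_C^2\le1$.
\end{proof}

\begin{lemma}\label{hl}
Let $\zeta(z)=\int(z-x)^{-1}dF(x)$, so that $z=\zeta+\zeta^{-1}$ and $|\zeta|<1$ off $[-2,2]$. Put
\[
g_m(z)=\frac{\sqrt m\,H_{m-1}(\sqrt mz)}{H_m(\sqrt mz)},\qquad\Omega_\varepsilon=\{z:\operatorname{dist}(z,[-2,2])\ge\varepsilon\}.
\]
Then, uniformly on $\Omega_\varepsilon$ for each $\varepsilon>0$,
\[
g_m\to\zeta,\qquad m(g_m-\zeta)\to\frac d{dz}\sum_{l\ge1}\frac{\zeta^{2l}}{2l}.
\]
\end{lemma}

\begin{proof}
Since $H_m'=mH_{m-1}$, the function $g_m(z)$ is the average of $(z-h)^{-1}$ over the zeros $h$ of $H_m(\sqrt m\,\cdot)$, which lie in $[-2,2]$. So the $g_m$ form a normal family on the complement of $[-2,2]$ in the Riemann sphere, and they vanish at infinity. The equation $H_m''-xH_m'+mH_m=0$ becomes
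\[
(g_m-\zeta)(g_m-\zeta^{-1})=-g_m'/m .
\]
Hence $g_m\to\zeta$, and then $m(g_m-\zeta)\to\zeta\zeta'/(1-\zeta^2)$, which is the stated limit.
\end{proof}

\end{document}
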